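# THE WORST-CASE FEASIBILITY OF SCENARIO PROGRAMS WITH FEW SUPPORT CONSTRAINTS: AN EXACT FORMULA FOR TWO, AND AN EXAMPLE BEYOND THE TURÁN DENSITY FOR THREE

Claude

*Autonomous unpublished manuscript*

**Abstract.** By a theorem of Campi and Garatti, the violation probability of a convex scenario program in $d$ variables has a tail bounded by a sum of $d$ binomial terms. We ask how far this sum can be shortened for programs with unique solutions in which no instance has more than $k$ support constraints, when the number of variables is arbitrary and degeneracy is allowed. Calafiore recently showed that the worst case consists of $k$ terms and a fraction $\kappa\in[\pi_k,1]$ of the next one, where $\pi_k$ is the Turán density of the complete $k$-uniform hypergraph on $k+1$ vertices. We prove that $\kappa=1/2$ when $k=2$, which gives the exact worst case for every sample size and violation level. For every $k\ge2$ we prove $\kappa\le k/(k+1)$, which determines $1-\kappa$ up to an absolute factor. For $k=3$ we construct linear programs showing that $\kappa\ge410/729>\pi_3$ at all violation levels below $9/10$. In contrast, $\kappa$ tends to $\pi_k$ as the violation level tends to one. Hence, for three support constraints, no formula with a constant $\kappa$ is exact. The value of $\kappa$ for $k\ge3$ remains open.

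**Key words.** scenario approach, support constraints, degeneracy, Helly's dimension, Turán density, exterior algebra

**AMS subject classifications.** 90C15, 90C25, 90C34, 05D05

## 1. Introduction.

An uncertain convex program has the form

$$\mathrm{UP}:\ \min_{x\in\mathcal X\subseteq\mathbb R^d}c^Tx\qquad\text{subject to: } x\in\mathcal X_\delta,\quad\delta\in\Delta,\tag{1}$$

with closed convex sets $\mathcal X$ and $\mathcal X_\delta$. In the scenario approach [6, 7], one draws $N$ values of $\delta$ independently from a probability $\mathbb P$ and solves (1) with only these constraints in place. The resulting point $x_N^*$ is judged by the following quantity.

DEFINITION 1 (violation probability). *For $x\in\mathcal X$, let $V(x)=\mathbb P\{\delta:x\notin\mathcal X_\delta\}$.*

For $\epsilon\in(0,1)$, write $b_i=\binom Ni\epsilon^i(1-\epsilon)^{N-i}$. Campi and Garatti [8] proved, under Assumption 1 below, that

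$$\mathbb P^N\{V(x_N^*)>\epsilon\}\le\sum_{i=0}^{d-1}b_i,\tag{2}$$

with equality for problems whose instances have exactly $d$ support constraints almost surely.

Many problems have structure that limits the number of support constraints to some $k$ much smaller than $d$ [18, 19], and one would then like to use (2) with $k$ in place of $d$. This is legitimate for *nondegenerate* problems, where the support constraints alone reproduce the solution [3, 4]; see [12] for a discrete counterpart. In [8], degeneracy is handled by "heating" the constraints with small random translations. Heating preserves $d$, but it need not preserve $k$.

Since our results are to be compared with it, we recall the best available result for the degenerate case. Let $M_{N,k}(\epsilon)$ be the supremum of the left-hand side of (2) over problems with at most $k$ support constraints, and define $\kappa_{N,k}(\epsilon)$ by

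$$M_{N,k}(\epsilon)=\sum_{i=0}^{k-1}b_i+\kappa_{N,k}(\epsilon)\,b_k.\tag{3}$$

Answering a question of Garatti and Campi, and sharpening in this setting the bound of [11], Calafiore [5] proved that

$$\pi_k\le\kappa_{N,k}(\epsilon)\le1,\qquad N\ge k\ge2,\tag{4}$$

where $\pi_k$ is the Turán density of Definition 3. Thus $d$ can be replaced by $k+1$, but not by $k$. The two sides of (4) differ for every $k\ge2$.

We show that the right-hand side of (4) is never the answer, because

$$\kappa_{N,k}(\epsilon)\le\frac{k}{k+1}.$$

For $k=2$, the left-hand side is the answer:

$$M_{N,2}(\epsilon)=(1-\epsilon)^N+N\epsilon(1-\epsilon)^{N-1}+\frac12\binom N2\epsilon^2(1-\epsilon)^{N-2}.\tag{5}$$

It is also the answer for every $k$ in the limit $\epsilon\to1$. These two facts suggest that $\kappa_{N,k}(\epsilon)=\pi_k$ always. Our main example shows that this is false: for all $N\ge3$ and $\epsilon<9/10$,

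$$\kappa_{N,3}(\epsilon)\ge\frac{410}{729}=0.5624\ldots>\pi_3.$$

The last inequality is unconditional. The value of $\pi_3$ is unknown, but $410/729$ exceeds a known upper bound on it.

## 2. Main result.

We first fix the setting and state the theorem, and then comment on it.

A *finite instance* of UP is the program obtained by retaining a finite list of constraints $\delta^{(1)},\dots,\delta^{(m)}$, $m\ge0$. We work under the hypothesis of [8].

*Assumption 1.* Each finite instance has a feasible set with nonempty interior and exactly one solution.

All the events that we consider are assumed to be measurable.

DEFINITION 2 (support constraint, Helly's dimension). *A constraint of a finite instance is a* support constraint *if deleting it alters the solution. UP has* Helly's dimension at most $k$ *if no finite instance has more than $k$ support constraints.*

The supremum defining $M_{N,k}(\epsilon)$ is taken over all $d$, all problems (1) that satisfy Assumption 1 and have Helly's dimension at most $k$, and all probabilities $\mathbb P$.

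DEFINITION 3 (Turán density). *A family of $k$-element sets is* clique-free *if it does not contain all the $k$-subsets of any $(k+1)$-element set. Let $\mathrm{ex}_k(n)$ be the largest size of a clique-free family on $n$ points, and let $\pi_k=\lim_{n\to\infty}\mathrm{ex}_k(n)/\binom nk$.*

The limit exists; see the survey [14]. We use the following published facts:

$$\pi_2=\frac12,\qquad\frac59\le\pi_3\le0.5617,\qquad\pi_k\ge1-\frac{6.239}{k+1}.\tag{6}$$

The first is Mantel's theorem [15]. The bound $5/9$ comes from a construction of Turán [14], and the upper bound on $\pi_3$ from Razborov's flag algebra computation [17], improved to $0.5615$ by Baber [2]. The last bound is due to Pikhurko [16]; see [10] for a later improvement.

THEOREM 1. *Let $N\ge k\ge2$ and $\epsilon\in(0,1)$. For the class of problems satisfying Assumption* 1 *and having Helly's dimension at most $k$, the coefficient in* (3) *has the following properties.*

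(a) $\pi_k\le\kappa_{N,k}(\epsilon)\le k/(k+1)$.

(b) $\kappa_{N,2}(\epsilon)=1/2$.

(c) *If $\epsilon<9/10$, then $\kappa_{N,3}(\epsilon)\ge410/729>\pi_3$.*

(d) *For fixed $N$ and $k$, $\lim_{\epsilon\to1}\kappa_{N,k}(\epsilon)=\pi_k$.*

*The lower bounds are approached by linear programs in which $\Delta$ is finite and each $\delta$ contributes at most one inequality.*

The proof occupies section 3. The lower bound in (a) is Calafiore's [5]. We include its short derivation because it prepares the construction for (c).

**2.1. Discussion.**

1\. By (a) and (6),

$$\frac1{k+1}\le1-\kappa_{N,k}(\epsilon)\le\frac{6.239}{k+1}.$$

The amount by which the bound $\sum_{i\le k}b_i$ can be lowered is therefore known up to an absolute factor, uniformly in $N$, $k$, and $\epsilon$.

2\. A main message of [8] is that one binomial expression is exact at all violation levels. By (5), the worst case retains such a form under degeneracy when $k=2$. By (c) and (d), it does not when $k=3$: for every $N\ge3$, the coefficient $\kappa_{N,3}(\epsilon)$ depends on $\epsilon$.

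We do not determine $\kappa_{N,k}$ for any $k\ge3$. By (d), doing so for all $\epsilon$ would determine $\pi_k$, which is an open problem for each such $k$. We also do not know whether $\kappa_{N,k}(\epsilon)>\pi_k$ can occur for $k\ge4$.

3\. Table 1 compares (5) with the two binomial sums on either side of it.

TABLE 1. *Two support constraints, $\epsilon=0.05$.*

| $N$ | 50 | 100 | 200 | 400 |
|---|---|---|---|---|
| nondegenerate bound $b_0+b_1$ | 0.279 | 0.037 | $4.0\cdot10^{-4}$ | $2.7\cdot10^{-8}$ |
| exact worst case (5) | 0.410 | 0.078 | $1.4\cdot10^{-3}$ | $1.6\cdot10^{-7}$ |
| upper bound of [5] | 0.541 | 0.118 | $2.3\cdot10^{-3}$ | $3.0\cdot10^{-7}$ |

4\. Four variables suffice to approach (5). For an integer $q\ge2$, minimize $u+v-3z+7qw$ over $0\le u,v\le z\le1$ and $0\le w\le1$. The uncertain constraints are of two kinds:

$$|u-\alpha z|\le w\qquad\text{and}\qquad|v-\alpha z|\le w,\qquad\alpha\in\{1/q,2/q,\dots,1\}.$$

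For large $q$, give each of them probability $\epsilon/(2q-3)$, and give the remaining probability to a void constraint.

Two distinct constraints of the same kind force $z\le2qw$. The solution is then the origin, which violates nothing. If no such pair is present, the solution has $z=1$ and $w=0$, and each of $u,v$ equals the sampled $\alpha$ of its kind, or $0$ if there is none. This point violates every unsampled nonvoid constraint, so $V>\epsilon$. In both cases at most two constraints determine the solution. As $q\to\infty$, the probability of the second case tends to $b_0+b_1+\frac12b_2$.

5\. The upper bounds use neither convexity nor the interior condition in Assumption 1. They hold for any cost and any constraint sets, provided that finite instances have unique solutions and at most $k$ support constraints. In particular, they cover mixed-integer and infinite-dimensional programs with these properties.

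6\. The use of a generic subspace in an exterior algebra follows Kalai's proof of the upper bound theorem for intersection patterns of convex sets [13]; see also [1]. What we add is a greedy basis of the quotient algebra, together with the observation that a fixed fraction of its members must have few violators. For $k=2$ we then carry out, in linear-algebraic form, the classical induction for Mantel's theorem. A Turán-type refinement of the upper bound theorem for the special case of axis-parallel boxes is due to Eckhoff [9].

The example for (c) starts from Turán's construction. In the examples that give the lower bound in (a), all solutions with $V>\epsilon$ violate almost the same constraints. In ours, the violated sets have almost the same probability, but they move with the solution.

## 3. Proof of Theorem 1.

Part 1 establishes the upper bounds in (a) and (b), Part 2 the lower bounds in (a), (b), and (c), and Part 3 the limit (d).

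**PART 1: THE UPPER BOUNDS.** Fix $n$ constraints, indexed by $[n]=\{1,\dots,n\}$. For $S\subseteq[n]$, let $x(S)$ be the solution with the constraints in $S$, let $J(S)$ be its cost, and let $\mathcal V(S)\subseteq[n]\setminus S$ index the constraints that it violates. Two elementary facts are needed.

(F1) Let $S\subseteq S'$. If $S'$ is disjoint from $\mathcal V(S)$, then $x(S')=x(S)$. Otherwise $J(S')>J(S)$.

(F2) Every $S$ with $|S|\ge k$ contains a $k$-set $T$ with $x(T)=x(S)$.

In the first case of (F1), $x(S)$ is feasible, hence optimal, for $S'$. In the second, $x(S')$ is feasible for $S$ and differs from the unique minimizer $x(S)$. For (F2), a set with more than $k$ elements contains a constraint that is not of support. Delete it and repeat.

List the $k$-subsets of $[n]$ in order of nonincreasing cost $J$, breaking ties arbitrarily. Facts (F1) and (F2) give:

(F3) If $S$ contains the $k$-set $T$ and meets $\mathcal V(T)$, then $S$ contains a $k$-set that precedes $T$.

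Fix an integer $q$ with $k<q\le n$, and put $r=n-q$. Call a set $S$ *bad* if $|\mathcal V(S)|\ge q-k$, and *good* otherwise.

PROPOSITION 1. *For $k\le N\le n$, the number of bad $N$-subsets of $[n]$ is at most*

$$\sum_{i=0}^{k-1}\binom qi\binom r{N-i}+t\binom r{N-k},\tag{7}$$

*where $t=\frac k{k+1}\binom qk$. If $k=2$, one can also take $t=q^2/4$.*

Steps 1–3 prove the proposition, and Step 4 turns it into a probability bound.

*Step 1 (reduction to a greedy basis).* Choose $w_1,\dots,w_n$ in $W=\mathbb R^q$ so that any $q$ of them form a basis, for example the columns of a Vandermonde matrix. Let $e_1,\dots,e_n$ be the standard basis of $E=\mathbb R^n$. The map $e_i\mapsto w_i$ has a kernel $G$ of dimension $r$. Write $e_S$ and $w_S$ for the wedge products over $i\in S$, taken in increasing order.

If $T$ is a bad $k$-set, then $|T\cup\mathcal V(T)|\ge q$, and therefore

$$W=\operatorname{span}\{w_i:i\in T\cup\mathcal V(T)\}.\tag{8}$$

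Call a $k$-set $T$ *selected* if $w_T$ is not a linear combination of the $w_{T'}$ with $T'$ preceding $T$. The selected sets index a basis of $\Lambda^kW$, so there are $\binom qk$ of them. Let $\mathcal B$ be the family of selected bad sets. We show that (7) holds with $t=|\mathcal B|$.

Put $U=\Lambda^{k-1}E\wedge\Lambda^{N-k+1}G$. Extending a basis of $G$ to a basis of $E$ shows that

$$\dim U=\sum_{i=0}^{k-1}\binom qi\binom r{N-i}.$$

Define a subspace of $\Lambda^NE$ by

$$Z=\operatorname{span}\{e_S:S\text{ is a good }N\text{-set}\}+U+\sum_{T\in\mathcal B}e_T\wedge\Lambda^{N-k}G.$$

It suffices to show that $Z=\Lambda^NE$, since comparing dimensions then gives the desired count. We prove, by induction along the list of $k$-sets, that

$$e_T\wedge\Lambda^{N-k}E\subseteq Z\quad\text{for every }T.\tag{9}$$

Suppose that (9) holds for all predecessors of $T$. By (F3),

$$e_S\in Z\quad\text{for every $N$-set $S\supseteq T$ that meets }\mathcal V(T).\tag{10}$$

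If $T$ is good, all the other $N$-sets containing $T$ have the same solution as $T$, by (F1). They are therefore good, and (9) follows.

Now let $T$ be bad. We first check that

$$e_T\wedge\Lambda^{N-k}G\subseteq Z.\tag{11}$$

If $T$ is selected, this holds by the definition of $Z$. Otherwise $w_T=\sum\alpha_{T'}w_{T'}$, with the sum running over predecessors of $T$. Then $e_T-\sum\alpha_{T'}e_{T'}$ lies in the kernel of $\Lambda^kE\to\Lambda^kW$, which is $\Lambda^{k-1}E\wedge G$. Its product with any element of $\Lambda^{N-k}G$ lies in $U$. Together with the induction hypothesis, this proves (11).

By (8), each $e_i$ is the sum of a vector $g_i\in G$ and a combination of the $e_j$ with $j\in T\cup\mathcal V(T)$. Consequently,

$$e_T\wedge e_{i_1}\wedge\dots\wedge e_{i_{N-k}}-e_T\wedge g_{i_1}\wedge\dots\wedge g_{i_{N-k}}$$

is a combination of vectors $e_S$ of the kind in (10). Thus (10) and (11) imply (9), and the induction is complete.

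*Step 2 (counting $\mathcal B$ for general $k$).* Let $Y$ be the sum of the spaces $w_T\wedge W$ over the selected good sets $T$. We claim that $w_T\wedge W\subseteq Y$ for every $k$-set $T$, and again argue along the list.

If $T$ is not selected, the claim follows from the claim for its predecessors. If $T$ is selected and good, it holds by definition. If $T$ is bad, (8) shows that $w_T\wedge W$ is spanned by the vectors $w_{T\cup\{v\}}$ with $v\in\mathcal V(T)$. By (F3), each of these belongs to $w_{T'}\wedge W$ for a predecessor $T'$. This proves the claim.

Hence $Y=\Lambda^{k+1}W$. Each space $w_T\wedge W$ has dimension $q-k$, so the number of selected good sets is at least

$$\frac1{q-k}\binom q{k+1}=\frac1{k+1}\binom qk.$$

It follows that $|\mathcal B|\le\frac k{k+1}\binom qk$.

*Step 3 (counting $\mathcal B$ for $k=2$).* By (F3), the following lemma applies and gives $|\mathcal B|\le q^2/4$.

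LEMMA 1. *Let $I$ be a finite set with $|I|\ge q\ge0$. Let $w_i$, $i\in I$, be vectors in a $q$-dimensional space $W$, any $q$ of which form a basis. Suppose that the pairs in $I$ are linearly ordered and that some are called bad. Suppose also that each bad pair $\{a,b\}$ has at least $q-2$* witnesses, *that is, indexes $v\notin\{a,b\}$ for which $\{a,v\}$ or $\{b,v\}$ precedes $\{a,b\}$. Then at most $q^2/4$ bad pairs are selected, in the sense of Step* 1.

*Proof.* We use induction on $q$. If $q\le1$, no pair is selected. Let $q\ge2$, and let $\{a,b\}$ be the first selected bad pair; if there is none, we are done.

Set $W'=W/\operatorname{span}\{w_a,w_b\}$ and $I'=I\setminus\{a,b\}$. Any $q-2$ of the vectors indexed by $I'$ project to a basis of $W'$. Each bad pair in $I'$ keeps at least $q-4$ witnesses in $I'$. The induction hypothesis therefore applies to $W'$ and $I'$.

The kernel $K$ of the projection $\rho:\Lambda^2W\to\Lambda^2W'$ has dimension $\binom q2-\binom{q-2}2=2q-3$. Let $L_j$ be the span of the vectors $w_T$ for the first $j$ pairs $T$. Then

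$$\dim L_j=\dim(L_j\cap K)+\dim\rho(L_j).$$

Both terms on the right are nondecreasing in $j$. Thus each selected pair raises exactly one of them, by one.

Pairs that meet $\{a,b\}$ have zero image under $\rho$. The pairs that raise the second term are therefore exactly those selected for $W'$ and $I'$. At most $(q-2)^2/4$ of them are bad.

Exactly $2q-3$ pairs raise the first term. Choose $q-2$ witnesses $v$ of $\{a,b\}$. Each provides a vector $w_a\wedge w_v$ or $w_b\wedge w_v$ that lies in $K$ and comes from a pair preceding $\{a,b\}$. These vectors are independent, because $w_a$, $w_b$, and the chosen $w_v$ form a basis of $W$. So the first term is raised at least $q-2$ times before $\{a,b\}$ is reached. By the choice of $\{a,b\}$, none of those increases is due to a bad pair. At most $q-1$ bad pairs therefore raise the first term.

The total is at most $(q-2)^2/4+q-1=q^2/4$. ∎

This completes the proof of Proposition 1.

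*Step 4 (from counting to probability).* Draw an infinite independent sequence of constraints. For large $n$, apply Proposition 1 to the first $n$ of them, with $q=\lfloor\epsilon n\rfloor$. All $N$-subsets of $[n]$ have the same probability of being bad. Hence the probability that $[N]$ is bad is at most (7) divided by $\binom nN$.

By the strong law of large numbers, conditionally on the first $N$ draws, $|\mathcal V([N])|/n\to V(x_N^*)$ almost surely. On the event $\{V(x_N^*)>\epsilon\}$, the set $[N]$ is thus almost surely bad for all large $n$. Moreover,

$$\binom qi\binom r{N-i}\Big/\binom nN\longrightarrow b_i,\qquad\frac{q^2/4}{\binom q2}\longrightarrow\frac12.$$

Fatou's lemma now gives the upper bounds in (a) and (b).

**PART 2: THE LOWER BOUNDS.** A *catalogue* on a finite set $\Omega$ is a list $R_1,\dots,R_L$ of subsets of $\Omega$ with $R_L=\Omega$. For $S\subseteq\Omega$, let $j(S)$ be the least $j$ with $S\subseteq R_j$. We first realize catalogues as linear programs; a representation of this kind also appears in [5].

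LEMMA 2. *For every catalogue there is a linear UP with $\Delta=\Omega\cup\{*\}$ that satisfies Assumption* 1 *and in which $*$ is a void constraint. If $S$ is the set of elements of $\Omega$ occurring in an instance, then the solution depends only on $j(S)$, and it violates exactly the constraints in $\Omega\setminus R_{j(S)}$.*

*Proof.* Take variables $\lambda_1,\dots,\lambda_{L-1},w$, and set $\lambda_L=1-\sum_{j<L}\lambda_j$. Define $\mathcal X$ by $\lambda_1,\dots,\lambda_L\ge0$ and $0\le w\le1$. The cost, which is linear up to a constant, and the constraint associated with $\delta\in\Omega$ are

$$\sum_{j=1}^Lj\lambda_j+L|\Omega|w\qquad\text{and}\qquad\sum_{j:\,\delta\notin R_j}\lambda_j\le w.$$

Points with $w$ near $1/2$ and $\lambda_1,\dots,\lambda_{L-1}$ small and positive satisfy all constraints. This gives the interior condition.

Adding the constraints in $S$ yields $\sum_{j:\,S\not\subseteq R_j}\lambda_j\le|\Omega|w$. The cost of a feasible point is therefore at least

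$$\sum_{j:\,S\subseteq R_j}j\lambda_j+\sum_{j:\,S\not\subseteq R_j}(j+L)\lambda_j\ \ge\ j(S).$$

It equals $j(S)$ only if $\lambda_{j(S)}=1$ and $w=0$. That point is feasible, and it violates the stated constraints. ∎

LEMMA 3. *Let $\mu\le\nu$ be positive integers and $\theta\ge0$. Suppose that for every large $q$ there are a catalogue on $\nu q$ elements and sets $T_j\subseteq R_j$, $j<L$, with $|T_j|\le k$ and the following properties.*

(C1) *For $j<L$, we have $j(S)=j$ if and only if $T_j\subseteq S\subseteq R_j$.*

(C2) *If $j(S)=L$, then $j(S')=L$ for some $S'\subseteq S$ with $|S'|\le k$.*

(C3) *For $j<L$, we have $\mu q-k\le|\Omega\setminus R_j|\le\mu q$.*

(C4) *As $q\to\infty$, the number of $j<L$ with $|T_j|=i$ is $(1+o(1))(\mu q)^i/i!$ for $i<k$, and $(\theta+o(1))(\mu q)^k/k!$ for $i=k$.*

*Then $\kappa_{N,k}(\epsilon)\ge\theta$ for all $N\ge k$ and $\epsilon<\mu/\nu$.*

*Proof.* Consider the program of Lemma 2. By (C1) and (C2), every instance contains at most $k$ constraints that by themselves give the same value of $j(\cdot)$. Since $j(\cdot)$ is monotone, no other constraint is of support. Helly's dimension is thus at most $k$.

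Give each element of $\Omega$ probability $p=\epsilon/(\mu q-k-1)$, and give the rest to $*$. This is possible for large $q$ because $\epsilon<\mu/\nu$. By (C3), the solution with index $j<L$ has violation probability $V_j>\epsilon$, and $V_j\to\epsilon$ uniformly in $j$.

Let $|T_j|=i$. By (C1), solution $j$ is returned whenever each element of $T_j$ is drawn exactly once and all other draws lie in $(R_j\setminus T_j)\cup\{*\}$. The probability of this is

$$\frac{N!}{(N-i)!}\,p^i(1-V_j-ip)^{N-i}.$$

By (C4), the sum of these probabilities over $j<L$ tends to $\sum_{i<k}b_i+\theta b_k$. ∎

**PART 2a: THE TURÁN BOUND.** Take a clique-free family of $\mathrm{ex}_k(q)$ sets on $\Omega=[q]$. List its members and all sets with fewer than $k$ elements in order of nondecreasing size, and append $\Omega$. Put $T_j=R_j$ for $j<L$.

The sets listed before $\Omega$ are closed under taking subsets, which gives (C1). Any other set contains a $k$-set outside the family, because the family is clique-free. This gives (C2). Properties (C3) and (C4) hold with $\mu=\nu=1$ and $\theta=\pi_k$. The lower bounds in (a) and (b) follow.

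**PART 2b: AN EXAMPLE BEYOND THE TURÁN BOUND.** We apply Lemma 3 with $k=3$, $\mu=9$, $\nu=10$, and $\theta=410/729$.

*Step 1 (the forbidden sets).* The set $\Omega$ consists of $7q$ *plain* and $3q$ *lettered* elements. The plain elements form four classes $A,B,C_1,C_2$, of sizes $2q,3q,q,q$. We write $C=C_1\cup C_2$. The *type* of a set of plain elements records the classes of its members.

The lettered elements are the pairs $(s,\ell)$ with *position* $s\in[q]$ and *letter* $\ell\in\{0,1,2\}$. A set of lettered elements with distinct positions spells a word, read in order of increasing position.

The following sets are *forbidden*.

(i) Two lettered elements with the same position.

(ii) Three plain elements of type $AAA$, $BBB$, $CCC$, $AAC$, $BBA$, or $CCB$.

(iii) Two plain elements and a lettered element, in these combinations:

- letter $0$ with type $AA$, $BC$, $C_1C_1$, or $C_2C_2$;
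- letter $1$ with type $AC_2$;
- letter $2$ with type $AA$, $BB$, or $AC_1$.

(iv) One plain element and two lettered elements, in these combinations:

- $A$ with the word $12$, $21$, or $20$;
- $B$ with the word $10$;
- $C_1$ with the word $10$ or $21$;
- $C_2$ with the word $20$ or $12$.

(v) Three lettered elements spelling $101$, $102$, $201$, $202$, $121$, or $212$.

A subset of $\Omega$ is *admissible* if it contains no forbidden set.

*Step 2 (the admissible sets).* Rule (ii) is Turán's construction. Every set of four plain elements contains one of its triples, as one sees by checking the distributions $(2,2,0)$ and $(2,1,1)$ over $A,B,C$, and those with three elements in one class. The plain part $F$ of an admissible set therefore has at most three elements.

Table 2 gives, for each possible type of $F$, the set $\mathcal L_F$ of words that the lettered part may spell. Here $\ell^*$ denotes a possibly empty string of copies of $\ell$.

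TABLE 2. *The admissible sets.*

| type of $F$ | weight | $\mathcal L_F$ | $\sigma(F)$ | nonempty reductions |
|---|---|---|---|---|
| $\emptyset$ | 1 | $0^*1^*2^*0^*\cup0^*2^*1^*0^*$ | 0 | 1, 2, 10, 12, 20, 21, 120, 210 |
| $A$ | 2 | $0^*1^*0^*\cup0^*2^*$ | 0 | 1, 2, 10 |
| $B$ | 3 | $0^*1^*2^*\cup0^*2^*1^*\cup0^*2^*0^*$ | 0 | 1, 2, 12, 20, 21 |
| $C_1$ | 1 | $0^*1^*2^*\cup0^*2^*0^*$ | 0 | 1, 2, 12, 20 |
| $C_2$ | 1 | $0^*2^*1^*\cup0^*1^*0^*$ | 0 | 1, 2, 10, 21 |
| $AA$ | 4 | $1^*$ | 1 | none |
| $BB$, $AC_1$ | 13 | $0^*1^*$ | 0 | 1 |
| $AC_2$ | 4 | $0^*2^*$ | 0 | 2 |
| $AB$, $C_1C_2$ | 14 | $0^*1^*\cup0^*2^*$ | 0 | 1, 2 |
| $BC_1$, $C_1C_1$ | 7 | $1^*2^*$ | 1 | 2 |
| $BC_2$, $C_2C_2$ | 7 | $2^*1^*$ | 2 | 1 |
| $AAB$, $BBC$, $ABC_1$, $AC_1C_1$ | 132 | $1^*$ | 1 | none |
| $ABC_2$, $AC_2C_2$ | 42 | $2^*$ | 2 | none |
| $AC_1C_2$ | 12 | $0^*$ | 0 | none |

The third column is obtained from the top down. Rule (v) says that no $0$ lies between two nonzero letters and that the nonzero letters form at most two runs. This gives the first row. For a single plain element, remove the words that contain a subsequence barred by (iv). For a pair, intersect the sets of words of its two elements, and remove the words that contain a letter barred by (iii). For each triple in the table, its three pairs together bar exactly two letters, and every constant word in the remaining letter is allowed.

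The *weight* of a row with $|F|=f$ is the limit, as $q\to\infty$, of $q^{-f}$ times the number of ordered $f$-tuples of the listed types. For instance, $AB$ and $C_1C_2$ contribute $2\cdot2\cdot3+2\cdot1\cdot1=14$.

The table also assigns an *initial letter* $\sigma(F)$. The *reduction* of a word consists of those letters that differ from their immediate predecessor, where the first letter is regarded as preceded by $\sigma(F)$. Comparing the last three columns gives the property on which the construction rests:

(R) A word belongs to $\mathcal L_F$ if and only if its reduction is empty or appears in the row of $F$. Every such reduction has length at most $3-|F|$.

*Step 3 (the catalogue).* A *pattern* is a pair $(F,D)$, where $F$ is a set of plain elements of a type in the table, and $D$ is a set of lettered elements with distinct positions that spells the empty word or one of the reductions listed for $F$.

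For $s\in[q]$, let $\ell_s$ be the letter of the last element of $D$ at a position at most $s$. If there is no such element, let $\ell_s=\sigma(F)$. Put

$$T(F,D)=F\cup D,\qquad R(F,D)=F\cup\{(s,\ell_s):s\in[q]\}.$$

The word $\ell_1\cdots\ell_q$ reduces to the word spelled by $D$. By (R), the set $R(F,D)$ is admissible and $|T(F,D)|\le3$. Also $|\Omega\setminus R(F,D)|=9q-|F|$, which is (C3).

Every admissible set $S$ has a pattern of its own: $F$ is its plain part, and $D$ consists of the lettered elements that survive in the reduction of its word. A set $S$ is admissible with pattern $(F,D)$ if and only if

$$T(F,D)\subseteq S\subseteq R(F,D).\tag{12}$$

Order the sets $R(F,D)$ first by increasing $|F|$, then by increasing $|D|$, and then by decreasing sum of the positions in $D$. Break the remaining ties arbitrarily, and append $\Omega$.

Let $S$ be admissible with pattern $(F,D)$, and suppose that $S\subseteq R(F',D')$ for a different pattern. We claim that $R(F',D')$ comes after $R(F,D)$. We have $F\subseteq F'$, so the claim holds unless $F'=F$. In that case, let $s_1<\dots<s_h$ be the positions in $D$, and let $s_0=0$ carry the letter $\sigma(F)$. Since $D\subseteq R(F,D')$, the letters of $R(F,D')$ at $s_{i-1}$ and $s_i$ differ. So $D'$ has an element with position in $(s_{i-1},s_i]$ for each $i$, and $|D'|\ge|D|$. If $|D'|=|D|$, each position in $D'$ is at most the corresponding position in $D$. They cannot all be equal, as the letters would then agree too and $D'$ would equal $D$. The sum of positions is thus smaller for $D'$, which proves the claim.

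Hence the first set in the catalogue containing an admissible $S$ is that of its own pattern. A nonadmissible $S$ is contained in no $R(F,D)$. Together with (12), this proves (C1). A nonadmissible $S$ also contains a forbidden set, which has at most three elements. This proves (C2).

*Step 4 (the count).* A given reduction of length $h$ can be placed in $\binom qh$ ways. A row with $|F|=f$ and weight $\omega$ therefore contributes, for each of its reductions of length $i-f$,

$$(1+o(1))\,\omega\binom if\frac{q^i}{i!}$$

patterns with $|T(F,D)|=i$. Write the total as $(\gamma_i+o(1))q^i/i!$. The weights add up to $1$, $7$, $49$, and $186$ for $f=0,1,2,3$, respectively. Table 2 gives

$$\begin{aligned}
\gamma_0&=1,\\
\gamma_1&=7+2=9,\\
\gamma_2&=49+2\cdot7\cdot2+4=81,\\
\gamma_3&=186+3\,(13+4+2\cdot14+7+7)+3\,(2\cdot1+3\cdot3+2+2)+2\\
&=186+177+45+2=410.
\end{aligned}$$

Thus (C4) holds with $\mu=9$ and $\theta=410/729$. Lemma 3 gives $\kappa_{N,3}(\epsilon)\ge410/729$ for $\epsilon<9/10$. Since $410/729>0.5624$, statement (c) follows from (6).

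**PART 3: THE LIMIT $\epsilon\to1$.** In view of Part 2a, only an upper bound is needed. Consider any problem in the class. By (F2), $x_N^*$ is the solution generated by some $k$ of the sampled constraints, and it satisfies the other $N-k$. The union bound over the choice of these $k$ constraints, as in [7], gives

$$\mathbb P^N\{V(x_N^*)>\epsilon\}\le\binom Nk(1-\epsilon)^{N-k}\,\mathbb P^k\{V(x_k^*)>\epsilon\}.\tag{13}$$

To bound the last factor, draw $n>k$ constraints. Let $\mathcal H$ be the family of $k$-sets $T\subseteq[n]$ with $V(x(T))>\epsilon$. The expectation of $|\mathcal H|/\binom nk$ equals $\mathbb P^k\{V(x_k^*)>\epsilon\}$.

Suppose that $\mathcal H$ contains all the $k$-subsets of a $(k+1)$-set $S$. By (F2), one of them, say $T$, has $x(T)=x(S)$. Then $T\in\mathcal H$, and $x(T)$ satisfies a constraint $i\notin T$. For fixed $T$ and $i$, this event has probability at most $1-\epsilon$, by independence. So $\mathcal H$ is clique-free except with probability at most $\binom nk(n-k)(1-\epsilon)$, and

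$$\mathbb P^k\{V(x_k^*)>\epsilon\}\le\frac{\mathrm{ex}_k(n)}{\binom nk}+\binom nk(n-k)(1-\epsilon).$$

This bound does not depend on the problem. Combining it with (3) and (13), we obtain

$$\kappa_{N,k}(\epsilon)\le\frac{M_{N,k}(\epsilon)}{b_k}\le\epsilon^{-k}\left[\frac{\mathrm{ex}_k(n)}{\binom nk}+\binom nk(n-k)(1-\epsilon)\right].$$

Letting first $\epsilon\to1$ and then $n\to\infty$ yields $\limsup_{\epsilon\to1}\kappa_{N,k}(\epsilon)\le\pi_k$. This proves (d), and with it the theorem. ∎
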